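# Implicit Definability and De Re Knowledge in Egocentric Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naumov and Ovchinnikova capture de re and de dicto knowledge by egocentric modalities, with no variables for agents or worlds. This paper studies what these modalities, together with self-knowledge, define implicitly. When names mean the same for all agents, the de dicto language has the local Beth property, which is equivalent to Craig interpolation. Adding de re knowledge destroys the property. We prove that there is a least modal extension that restores it, obtained by allowing all equality-free first-order statements about the worlds that an agent cannot distinguish. No extension that restores the property is decidable, adds only finitely many modalities, or lies within first-order term-modal logic. When names are agent-specific, no extension is needed.

## 1 Introduction

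A formula of an egocentric logic describes an agent [16]. In the version due to Grove and Halpern [10], the statement $w,a\Vdash\varphi$ says that agent $a$ has property $\varphi$ in world $w$, and $\mathsf K\varphi$ is the property of knowing $\varphi$ about oneself. Naumov and Ovchinnikova [15] consider three modalities for each nonrigid name $n$. Formula $@_n\varphi$ says that the bearer of $n$ has property $\varphi$. Formula $\mathsf D_n\varphi$ expresses *de dicto* knowledge that the bearer of $n$, whoever that is, has this property. Formula $\mathsf R_n\varphi$ expresses *de re* knowledge about the agent who actually bears the name. They prove that neither of $\mathsf R$ and $\mathsf D$ defines the other. They also point out that their language, unlike that of Wang, Wei, and Seligman [19], makes the distinction without variables.

We ask whether the variables are really gone. A language can determine a property with the help of auxiliary propositions even though it has no formula for the property. As an example, take three agents $a,b,c$ and three worlds, which none of the agents can tell apart.

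| World | Bearer of the name Ann | Logicians |
|---|---|---|
| $w$ | $a$ | nobody |
| $u$ | $b$ | $a,c$ |
| $v$ | $c$ | $a,b$ |

Let $p$ mean "is a logician", and consider the property

> knows, of the actual Ann, that she is a logician if any of the agents who might be Ann is a logician.

Every agent has this property in $w$, and nobody has it in $u$ or $v$. No formula expresses it. Indeed, the truth sets of $p,\neg p,\bot,\top$ in this model are closed under the Boolean connectives and all four modalities, and the property is not among them. This is the truth set algebra argument of [11, 15].

Now let an auxiliary variable $r$ record the worlds in which the actual Ann is a logician. Omitting the subscript Ann, we can state this by $\mathsf R(p\leftrightarrow @r)$. Such an $r$ can always be chosen, and for every such choice our property is equivalent to $\mathsf K\mathsf R(p\to @r)$. Hence the implication

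$$\mathsf R(p\leftrightarrow @r)\wedge\mathsf K\mathsf R(p\to @r)\;\to\;\big(\mathsf R(p\leftrightarrow @r')\to\mathsf K\mathsf R(p\to @r')\big)$$

is valid, and any interpolant for it would express the property. So the language lacks interpolation. Equivalently, it lacks the Beth property, which requires every implicit definition to have an explicit form.

We could add the missing property as a new modality, but the new modality would yield new implicit definitions. This paper determines where the process ends. Let $\Phi$ be the language with $\mathsf K$, $@$, $\mathsf R$, and $\mathsf D$. We allow extensions by arbitrary isomorphism-invariant modalities, and we use the Beth property in its local form. The results are as follows.

1. **There is a least extension of $\Phi$ with the Beth property** (Theorem 3). It is the language $\Phi^*$ that has a modality for each equality-free first-order statement about the agent's possible worlds and the bearers of names in them. In contrast, the part of $\Phi$ without $\mathsf R$ already has the Beth property (Theorem 2).
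2. **Finitely many new modalities never suffice** (Theorem 4). This holds for any language that expresses one modality $\mathsf R_n$, even if the new modalities are not first-order or not computable. In particular, it applies to the language of [15].
3. **Variables for agents do not suffice** (Theorem 5). No extension of $\Phi$ with the Beth property is contained in first-order term-modal logic with equality and assignments.
4. **Decidability is necessarily lost** (Theorem 6). Although $\Phi$ is decidable, every language that expresses $\mathsf K$ and one modality $\mathsf R_n$ and has the Beth property is undecidable.

These results concern the main setting of [15], where the bearer of a name depends only on the world. For agent-specific names, we show that $\Phi$ itself has the Beth property (Theorem 7).

## 2 Epistemic Models with Extensions

Fix a countably infinite set of propositional variables and a nonempty, at most countable set $N$ of names. The models are those of [15].

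**Definition 1.** A *model* is a tuple $(W,\mathcal A,\{\sim_a\}_{a\in\mathcal A},\{e_w\}_{w\in W},\pi)$, where

1. $W$ is a set of worlds and $\mathcal A$ is a set of agents,
2. each $\sim_a$ is an equivalence relation on $W$,
3. each $e_w$ is a function from $N$ to $\mathcal A$,
4. $\pi(p)\subseteq W\times\mathcal A$ for each propositional variable $p$.

A *point* is a pair $(w,a)\in W\times\mathcal A$. We write $[w]_a$ for the $\sim_a$-class of $w$. A *frame* is a model without the valuation $\pi$. An isomorphism of frames is a pair of bijections, one on worlds and one on agents, that preserves and reflects $\sim$ and commutes with $e$.

## 3 Syntax and Semantics

Language $\Phi$ is given by the grammar

$$\varphi::=p\mid\bot\mid\neg\varphi\mid\varphi\vee\varphi\mid\mathsf K\varphi\mid @_n\varphi\mid\mathsf R_n\varphi\mid\mathsf D_n\varphi .$$

The *de dicto language* $\Phi_{\mathsf D}$ consists of the formulae without $\mathsf R$. The formal language of [15] omits $\mathsf K$, which appears there in the introduction and as de re knowledge about the name "self".

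**Definition 2.** We have $w,a\Vdash p$ if $(w,a)\in\pi(p)$. The Boolean clauses are standard, and

1. $w,a\Vdash\mathsf K\varphi$ if $u,a\Vdash\varphi$ for all $u\in[w]_a$,
2. $w,a\Vdash @_n\varphi$ if $w,e_w(n)\Vdash\varphi$,
3. $w,a\Vdash\mathsf R_n\varphi$ if $u,e_w(n)\Vdash\varphi$ for all $u\in[w]_a$,
4. $w,a\Vdash\mathsf D_n\varphi$ if $u,e_u(n)\Vdash\varphi$ for all $u\in[w]_a$.

The points at which a clause evaluates $\varphi$ are the *successors* of $(w,a)$ for that modality. Since $\mathsf D_n\varphi$ is equivalent to $\mathsf K@_n\varphi$, we omit $\mathsf D$ from inductive proofs. A formula is *valid* if it is true at every point of every model. It is *over* a set $\sigma$ if all its propositional variables belong to $\sigma$.

**Definition 3.** A $k$-ary *modality* assigns to each frame a $k$-ary operation on sets of points, in a way that commutes with isomorphisms of frames. A *language* consists of all formulae built from propositional variables and $\bot$ by Boolean connectives and the modalities of a given set. Modalities act on the truth sets of their arguments. Language $L$ *extends* language $L'$ if every formula of $L'$ is equivalent to a formula of $L$.

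In every language, substitution preserves validity, and the truth of a formula depends only on the frame and the values of its own variables. If $L$ has a formula equivalent to $\Box(p_1,\dots,p_k)$, then we say that $L$ *expresses* $\Box$ and use $\Box$ as an abbreviation in $L$. Any other variables in the defining formula can be replaced by $\bot$. Thus, $L$ extends $L'$ exactly when it expresses every modality of $L'$.

The next language uses variables $x,y,z,\dots$ for worlds.

**Definition 4.** The formulae $\varphi$ of $\Phi^*$ and the auxiliary *world formulae* $\alpha$ are given by

$$\varphi::=p\mid\bot\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle x.\alpha\rangle,\qquad\quad \alpha::=\varphi[y]\mid\varphi[y,n_z]\mid\neg\alpha\mid\alpha\vee\alpha\mid\forall y\,\alpha ,$$

where $\langle x.\alpha\rangle$ requires that no variable other than $x$ be free in $\alpha$. A world formula is evaluated for an agent $a$ and a class $C$ of $\sim_a$. Its variables range over $C$, and

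$$\varphi[y]\ \text{ means }\ y,a\Vdash\varphi,\qquad\qquad \varphi[y,n_z]\ \text{ means }\ y,e_z(n)\Vdash\varphi .$$

We write $C,a\models\alpha(\bar u)$ if $\alpha$ holds of the tuple $\bar u$. Finally, $w,a\Vdash\langle x.\alpha\rangle$ if $[w]_a,a\models\alpha(w)$.

World formulae do not contain equality. Each shape of $\alpha$ gives one modality, so $\Phi^*$ is a language in the sense of Definition 3. It extends $\Phi$:

$$\mathsf K\varphi\equiv\langle x.\forall y\,\varphi[y]\rangle,\qquad @_n\varphi\equiv\langle x.\varphi[x,n_x]\rangle,\qquad \mathsf R_n\varphi\equiv\langle x.\forall y\,\varphi[y,n_x]\rangle .$$

The property from the introduction is $\langle x.\forall y\forall z\,(p[y,n_z]\to p[y,n_x])\rangle$, where $n$ is Ann.

## 4 Implicit Definitions

**Definition 5.** Formula $\delta$ *implicitly defines* variable $q$ if $\delta\wedge\delta[q'/q]\to(q\leftrightarrow q')$ is valid for a fresh variable $q'$. Language $L$ has the *Beth property* if, for each such $\delta\in L$, some $\chi\in L$ over the variables of $\delta$ other than $q$ makes $\delta\to(q\leftrightarrow\chi)$ valid.

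Language $L$ has *interpolation* if each valid implication $\varphi\to\psi$ in $L$ has an *interpolant*: a formula $\chi\in L$ over the common variables of $\varphi$ and $\psi$ such that $\varphi\to\chi$ and $\chi\to\psi$ are valid.

The following equivalence is due to Maksimova for normal modal logics; see [9]. We include a proof to show that it holds for arbitrary modalities.

**Lemma 1.** *A language has the Beth property if and only if it has interpolation.*

*Proof.* $(\Leftarrow)$ An interpolant for $\delta\wedge q\to(\delta[q'/q]\to q')$ is the required formula $\chi$.

$(\Rightarrow)$ Let $\varphi\to\psi$ be valid. Suppose that $q$ does not occur in $\psi$ and that another variable $r$ does not occur in $\varphi$. We first eliminate these two variables. The formula

$$\delta=(q\to\varphi)\wedge(\neg q\to\neg\psi[q/r])$$

implicitly defines $q$, because a point satisfying $\delta\wedge\delta[q'/q]$ at which $q$ and $q'$ differ would refute a substitution instance of $\varphi\to\psi$. Its explicit definition $\chi$ contains neither $q$ nor $r$, and it makes $\varphi\wedge q\to\chi$ and $\chi\to\psi\vee r$ valid.

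Repeat this after substituting $\neg q$ for $q$, $\neg r$ for $r$, or both, and then substitute back. For all $\ell\in\{q,\neg q\}$ and $m\in\{r,\neg r\}$, we obtain $\chi_{\ell m}$ such that $\varphi\wedge\ell\to\chi_{\ell m}$ and $\chi_{\ell m}\to\psi\vee m$ are valid. Then $\chi_0=\bigvee_\ell\bigwedge_m\chi_{\ell m}$ follows from $\varphi$ and implies $\psi$. It uses only variables of $\varphi$ and $\psi$ other than $q,r$.

Now let $\varphi$ be over $\sigma\cup Q$ and $\psi$ over $\sigma\cup R$, for pairwise disjoint finite sets $\sigma,Q,R$. We find a formula over $\sigma$ between $\varphi$ and $\psi$ by induction on $|Q|+|R|$, for all $\sigma$ at once. If $Q$ is empty, take $\varphi$. If $R$ is empty, take $\psi$. Otherwise, construct $\chi_0$ for some $q\in Q$ and $r\in R$. The induction hypothesis gives $\chi_1$ over $\sigma\cup(Q\setminus\{q\})$ between $\varphi$ and $\chi_0$. It also gives $\chi_2$ over $\sigma\cup(R\setminus\{r\})$ between $\chi_0$ and $\psi$. A third application, to $\chi_1\to\chi_2$, finishes the proof. ∎

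## 5 Repairing Interpolation in Logic Literature

The definability results for egocentric de re and de dicto modalities in [6, 15] concern explicit definitions. Implicit definitions have been studied in languages with quantifiers. Fine [8] shows that quantified S5 lacks interpolation and the Beth property. Marx and Areces [14] give implications in its one-variable fragment whose interpolants cannot be written with a prescribed number of variables. Kurucz, Wolter, and Zakharyaschev [13] prove that the existence of interpolants in that fragment is decidable. Areces, Blackburn, and Marx [2] restore interpolation to quantified modal logic by adding hybrid operators.

The closest results to ours are those of ten Cate [17] and of ten Cate and Comer [18]. They prove that first-order logic is the least extension with interpolation of, among other languages, modal logic with the difference operator and the two-variable fragment. The latter paper also shows that the fluted fragment has no decidable extension with interpolation, under natural closure assumptions. In Section 6.1 we use their idea of replacing a variable by a fresh predicate and then removing the predicate by interpolation.

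Their theorems do not apply to $\Phi$. This language has no equality, no nominals, and no quantifier over agents. Moreover, each use of $\mathsf R$ passes the evaluation to an agent whose indistinguishability relation may be unrelated to the previous one. The least extension is therefore not the full first-order language of our models, and its interpolation property needs a proof.

We borrow several other ideas. The constructions in Sections 6.2 and 7 develop the usual amalgamation of bisimilar models; see [1]. The counting formulae in Section 6.3 are in the spirit of [14], and pigeonhole arguments on symmetric structures are familiar from the study of generalised quantifiers [12]. The property used in Section 6.4 is a version of Fine's example; see also [13, Example 1]. The use of grammars in Section 6.5 comes from grammar logics [7].

## 6 Technical Results

We first show that the Beth property forces all of $\Phi^*$, and then that it forces nothing more. The remaining subsections contain the three impossibility results.

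### 6.1 Definability of the modalities of $\Phi^*$

In this subsection, $L$ is an extension of $\Phi$ with interpolation. Fix a finite set $\sigma$ of propositional variables and a finite set $N_0$ of names. Letters $p$ and $n$ range over these sets. Call a world formula *basic* if all its atoms have the form $p[y]$ or $p[y,n_z]$. Fix any name $m$ and write $@$ for $@_m$. The truth of $@q$ depends only on the world, and we say that $q$ *marks* the worlds where $@q$ is true.

We would like a variable to mark a single world. In the absence of equality, we instead require the marked worlds to be interchangeable.

**Definition 6.** Let $C$ be a class of $\sim_a$. Worlds $u,u'\in C$ are *twins* in $(C,a)$ if, for all $p,n$ and all $v\in C$,

$$p[u]\leftrightarrow p[u'],\qquad p[u,n_v]\leftrightarrow p[u',n_v],\qquad p[v,n_u]\leftrightarrow p[v,n_{u'}].$$

A variable $q\notin\sigma$ *pins* $u\in C$ in $(C,a)$ if it marks $u$ and every world of $C$ that it marks is a twin of $u$.

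For a tuple $\bar r=(r_{pn})$ of fresh variables, let $T(q,\bar r)$ be the conjunction of $@q$ and the following formulae, for all $p,n$:

$$\mathsf K(@q\to p)\vee\mathsf K(@q\to\neg p),\tag{1}$$

$$\mathsf K\big(\mathsf R_n(@q\to p)\vee\mathsf R_n(@q\to\neg p)\big),\tag{2}$$

$$\mathsf K\big(@q\to\mathsf R_n(p\leftrightarrow @r_{pn})\big).\tag{3}$$

**Lemma 2.** *Variable $q$ pins $w$ in $([w]_a,a)$ if and only if $w,a\Vdash T(q,\bar r)$ for some values of $\bar r$.*

*Proof.* Let $Q$ be the set of worlds in $[w]_a$ marked by $q$. Conjunct $@q$ says that $w\in Q$. Formula (1) says that $p[u]$ is constant for $u\in Q$. Formula (2) says the same about $p[u,n_v]$, for each $v\in[w]_a$. Formula (3) says that, for $u\in Q$ and $v\in[w]_a$, the atom $p[v,n_u]$ holds exactly when $r_{pn}$ marks $v$. This implies the third condition on twins. Conversely, if $q$ pins $w$, then (3) holds for $\pi(r_{pn})=\{v\mid v,e_w(n)\Vdash p\}\times\mathcal A$. ∎

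Let $\alpha(x_1,\dots,x_k)$ be basic and let $q_1,\dots,q_k\notin\sigma$ be distinct. A *code* of $\alpha$ is a formula $\alpha^\sharp\in L$ over $\sigma\cup\{q_1,\dots,q_k\}$ such that, whenever each $q_i$ pins $u_i$ in $([w]_a,a)$,

$$w,a\Vdash\alpha^\sharp\quad\text{iff}\quad[w]_a,a\models\alpha(\bar u).$$

Renaming the variables $q_i$ in a code gives a code for the new variables.

**Lemma 3.** *Suppose that a basic formula $\beta(x_1,\dots,x_k,y)$ has a code. Then there is $\gamma\in L$ over $\sigma\cup\{q_1,\dots,q_k\}$ such that, whenever each $q_i$ pins $u_i$ in $([w]_a,a)$,*

$$w,a\Vdash\gamma\quad\text{iff}\quad[w]_a,a\models\beta(\bar u,w).$$

*Proof.* Let $\beta^\sharp$ be a code that uses $q$ for $y$. With a fresh variable $q'$ and disjoint fresh tuples $\bar r_1,\dots,\bar r_k,\bar r,\bar r'$, consider

$$\Big(\bigwedge_{i\le k}\neg\mathsf K\neg T(q_i,\bar r_i)\Big)\wedge T(q,\bar r)\wedge\beta^\sharp\;\to\;\big(T(q',\bar r')\to\beta^\sharp[q'/q]\big).\tag{4}$$

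This implication is valid. Indeed, suppose that its antecedent and $T(q',\bar r')$ hold at $(w,a)$. By Lemma 2, each $q_i$ pins some $u_i\in[w]_a$, and both $q$ and $q'$ pin $w$. Hence $\beta^\sharp$ and $\beta^\sharp[q'/q]$ both have the truth value of $\beta(\bar u,w)$.

Let $\gamma$ be an interpolant for (4). It is over $\sigma\cup\{q_1,\dots,q_k\}$. Suppose that each $q_i$ pins $u_i$ in $([w]_a,a)$. Give $q$ and $q'$ the value $\{w\}\times\mathcal A$, so that both pin $w$. By Lemma 2, we can choose values of the fresh tuples so that each $T(q_i,\bar r_i)$ holds at $(u_i,a)$, and $T(q,\bar r)$ and $T(q',\bar r')$ hold at $(w,a)$. These changes affect neither $\gamma$ nor $\beta$. At $(w,a)$, both sides of (4) now have the truth value of $\beta(\bar u,w)$. Therefore, so does $\gamma$. ∎

**Lemma 4.** *Every basic formula has a code, for every list of variables that includes its free variables.*

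*Proof.* We use induction on length. By the definition of twins, the atoms $p[x_i]$ and $p[x_i,n_{x_j}]$ have the codes

$$\mathsf K(@q_i\to p)\qquad\text{and}\qquad\mathsf K\big(@q_j\to\mathsf R_n(@q_i\to p)\big).$$

The Boolean cases are immediate. For $\forall y\,\beta$, rename $y$ so that it is not in the list, and take $\gamma$ from Lemma 3. Pinning depends on the class and the agent, not on the current world in the class. Thus, $\mathsf K\gamma$ is a code of $\forall y\,\beta$. ∎

**Theorem 1 (definability).** *Every extension of $\Phi$ with the Beth property extends $\Phi^*$.*

*Proof.* By Lemma 1, the extension has interpolation. A modality of $\Phi^*$ applied to propositional variables has the form $\langle y.\beta\rangle$, where $\beta$ is basic for some $\sigma$ and $N_0$. Apply Lemma 4 and then Lemma 3 with $k=0$. ∎

### 6.2 The Beth property of $\Phi_{\mathsf D}$ and $\Phi^*$

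Regard models as two-sorted first-order structures. They form an elementary class, and formulae of $\Phi^*$ have computable first-order translations. In particular, compactness holds for $\Phi^*$.

A structure is *recursively saturated* if it realises every computable set of first-order formulae, in one free variable and finitely many parameters, that is finitely satisfiable in it. We use the fact that each countable structure in a computable signature has a countable recursively saturated elementary extension [4, 5].

Let $L$ be $\Phi_{\mathsf D}$ or $\Phi^*$. Suppose that an implication $\varphi\to\psi$ has no interpolant in $L$. We will construct a model of $\varphi\wedge\neg\psi$. Let $\sigma$ be the set of common variables of $\varphi$ and $\psi$. Write $s_1\equiv s_2$ if points $s_1,s_2$ satisfy the same formulae of $L$ over $\sigma$.

**Lemma 5.** *There are models $M_1,M_2$ with points $s_1\equiv s_2$ such that $s_1\Vdash\varphi$, $s_2\nVdash\psi$, and the pair $(M_1,M_2)$, viewed as one structure, is countable and recursively saturated.*

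*Proof.* Let $\Gamma$ be the set of consequences of $\varphi$ in $L$ over $\sigma$. As there is no interpolant, compactness gives a point $s_2$ satisfying $\Gamma\cup\{\neg\psi\}$. Let $\Delta$ be the set of formulae of $L$ over $\sigma$ true at $s_2$. If $\varphi$ were inconsistent with a finite part of $\Delta$, then the negated conjunction of that part would belong to $\Gamma$, which is impossible. So $\Delta\cup\{\varphi\}$ holds at some point $s_1$. Take both models countable, and pass to a countable recursively saturated elementary extension of the pair. ∎

Fix these models.

**Lemma 6.** *Let $\Box$ be one of $\mathsf K,@_n,\mathsf R_n$ that $L$ expresses. If $t_1\equiv t_2$, where $t_i$ is a point of $M_i$, then each $\Box$-successor of either point is related by $\equiv$ to a $\Box$-successor of the other.*

*Proof.* Let $t_1'$ be a $\Box$-successor of $t_1$. If $\chi\in L$ over $\sigma$ holds at $t_1'$, then $\neg\Box\neg\chi$ holds at $t_1$ and hence at $t_2$. So the computable set of conditions "is a $\Box$-successor of $t_2$ and agrees with $t_1'$ on $\chi$", for all $\chi\in L$ over $\sigma$, is finitely satisfiable. Recursive saturation gives the required successor. The other direction is symmetric. ∎

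We use bold letters for pairs $\mathbf w=(w_1,w_2)\in W_1\times W_2$ and $\mathbf a=(a_1,a_2)\in\mathcal A_1\times\mathcal A_2$. Put $e_{\mathbf w}(n)=(e_{w_1}(n),e_{w_2}(n))$. Call $(\mathbf w,\mathbf a)$ *good* if $(w_1,a_1)\equiv(w_2,a_2)$.

The *joint valuation* at $(\mathbf w,\mathbf a)$ takes the values of the variables of $\varphi$ from $(w_1,a_1)$ and the values of all other variables from $(w_2,a_2)$. At a good pair, it agrees with $(w_2,a_2)$ on all variables of $\psi$.

**Theorem 2.** *The de dicto language $\Phi_{\mathsf D}$ has the Beth property.*

*Proof.* Let $L=\Phi_{\mathsf D}$. Take worlds $W_1\times W_2$, agents $\mathcal A_1\times\mathcal A_2$, the extensions $e_{\mathbf w}$, and the joint valuation. Let $\mathbf u\sim_{\mathbf a}\mathbf v$ if either $\mathbf u=\mathbf v$, or both $(\mathbf u,\mathbf a)$ and $(\mathbf v,\mathbf a)$ are good and $u_i\sim_{a_i}v_i$ for $i=1,2$. This is an equivalence relation.

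By Lemma 6, for each of $\mathsf K$ and $@_n$, the successors of a good point are good and project onto the successors of both its coordinates. By induction, each good point agrees with its first coordinate on subformulae of $\varphi$ and with its second coordinate on subformulae of $\psi$. The point formed by $s_1$ and $s_2$ therefore refutes $\varphi\to\psi$. Thus, every valid implication has an interpolant, and Lemma 1 applies. ∎

This construction does not work for de re knowledge. If $\mathbf u\sim_{\mathbf a}\mathbf v$, then $\mathsf R_n$ leads from $(\mathbf u,\mathbf a)$ to $(\mathbf v,e_{\mathbf u}(n))$, which need not be good. The members of a class must be chosen to be compatible with each other. From now on, $L=\Phi^*$.

**Definition 7.** An *$\mathbf a$-matching* is a set $Z\subseteq C_1\times C_2$, where $C_i$ is a class of $\sim_{a_i}$, such that

1. $Z$ projects onto both $C_1$ and $C_2$,
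2. $(\mathbf v,\mathbf a)$ and $(\mathbf v,e_{\mathbf u}(n))$ are good for all $\mathbf u,\mathbf v\in Z$ and $n\in N$.

**Lemma 7.** *If $(\mathbf w,\mathbf a)$ is good, then $\mathbf w$ belongs to an $\mathbf a$-matching.*

*Proof.* Let $C_i=[w_i]_{a_i}$. Call finite tuples $\bar u_1$ from $C_1$ and $\bar u_2$ from $C_2$ *similar* if they satisfy the same world formulae over $\sigma$ in $(C_1,a_1)$ and $(C_2,a_2)$, respectively. Here the atoms may contain arbitrary formulae of $\Phi^*$ over $\sigma$. The one-element tuples $w_1$ and $w_2$ are similar, because $(w_1,a_1)$ and $(w_2,a_2)$ agree on every $\langle x.\alpha\rangle$ over $\sigma$.

Let $\bar u_1,\bar u_2$ be similar and let $v_1\in C_1$. Consider the condition $y\in C_2$ together with the conditions

$$C_1,a_1\models\alpha(\bar u_1,v_1)\quad\text{iff}\quad C_2,a_2\models\alpha(\bar u_2,y)$$

for all world formulae $\alpha$ over $\sigma$. They form a computable first-order set with finitely many parameters. Given finitely many $\alpha$, negate those that are false of $(\bar u_1,v_1)$ and form the conjunction $\beta$ of the resulting formulae. Then $\exists y\,\beta$ holds of $\bar u_1$, and hence of $\bar u_2$. So the set is finitely satisfiable and is realised by some $v_2$. The tuples $\bar u_1v_1$ and $\bar u_2v_2$ are similar. The same argument works with the models exchanged.

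Start with $w_1,w_2$ and extend alternately on the two sides, allowing repetitions, so that every element of the countable sets $C_1,C_2$ is eventually used. Let $Z$ be the set of pairs chosen. It projects onto both classes. Agreement on the atoms $\chi[y]$ and $\chi[y,n_z]$, for all $\chi\in\Phi^*$ over $\sigma$, gives item 2 of Definition 7. ∎

Matchings can overlap, so they cannot serve as equivalence classes directly. We separate them by taking copies of worlds. Model $M$ has worlds $(\mathbf w,j)\in(W_1\times W_2)\times\mathbb N$ and agents $\mathcal A_1\times\mathcal A_2$. Its extensions are $e_{\mathbf w}$ and its valuation is the joint valuation. Both ignore $j$.

To define $\sim_{\mathbf a}$, let $G$ be the set of all $\mathbf w$ such that $(\mathbf w,\mathbf a)$ is good. For each $\mathbf w\in G$, choose an $\mathbf a$-matching $Z_{\mathbf w}$ containing $\mathbf w$. Note that $Z_{\mathbf w}\subseteq G$. For each $\mathbf v\in G$, the set

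$$I_{\mathbf v}=\{(\mathbf w,k)\in G\times\mathbb N\mid\mathbf v\in Z_{\mathbf w}\}$$

is countably infinite, so we can fix a bijection $h_{\mathbf v}:\mathbb N\to I_{\mathbf v}$. For $\mathbf u,\mathbf v\in G$, put

$$(\mathbf u,i)\sim_{\mathbf a}(\mathbf v,j)\quad\text{iff}\quad h_{\mathbf u}(i)=h_{\mathbf v}(j).$$

All remaining worlds form singleton classes. The class corresponding to $(\mathbf w,k)$ consists of exactly one copy of each member of $Z_{\mathbf w}$.

**Lemma 8.** *Let $(\mathbf w,\mathbf a)$ be good and $j\in\mathbb N$. Let $\chi\in\Phi^*$ be over the variables of $\varphi$ if $i=1$, and over the variables of $\psi$ if $i=2$. Then $(\mathbf w,j),\mathbf a\Vdash\chi$ in $M$ if and only if $w_i,a_i\Vdash\chi$ in $M_i$.*

*Proof.* We use induction on $\chi$. Variables are covered by the choice of valuation, and the Boolean cases are immediate. Let $\chi=\langle x.\alpha\rangle$. The $\sim_{\mathbf a}$-class of $(\mathbf w,j)$ is a copy of an $\mathbf a$-matching containing $\mathbf w$. Hence its $i$-th projection is onto $[w_i]_{a_i}$. All points to which the atoms of $\alpha$ refer are good, by item 2 of Definition 7. By the induction hypothesis, the projection preserves and reflects these atoms. A surjection that preserves and reflects atoms does the same for every equality-free first-order formula built from them, and in particular for $\alpha$. ∎

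**Theorem 3 (least extension).** *An extension of $\Phi$ with the Beth property must extend $\Phi^*$, and $\Phi^*$ has the Beth property. Thus, up to expressive power, $\Phi^*$ is the least extension of $\Phi$ with the Beth property and the least one with interpolation.*

*Proof.* The first statement is Theorem 1. If $\varphi\to\psi$ has no interpolant in $\Phi^*$, then Lemmas 5 and 8 give a point of $M$ that refutes it. So $\Phi^*$ has interpolation, and Lemma 1 applies. ∎

### 6.3 Undefinability through finitely many modalities

Language $\Phi^*$ has infinitely many modalities. We now show that this is unavoidable, even for languages much stronger than $\Phi^*$ and for languages without $\mathsf K$.

Here and in Section 6.5, fix a name $n$. Write $\mathsf R$ for $\mathsf R_n$, $\overline{\mathsf R}$ for $\neg\mathsf R\neg$, and $e_v$ for $e_v(n)$. By reflexivity, for all worlds $v$ and agents $c,c'$,

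$$v,c\Vdash\mathsf R\chi\quad\Longrightarrow\quad v,e_v\Vdash\chi\quad\Longrightarrow\quad v,c'\Vdash\overline{\mathsf R}\chi.\tag{5}$$

Let $\rho_j=r_j\wedge\bigwedge_{h<j}\neg r_h$, so that the formulae $\rho_j$ are pairwise inconsistent. Define

$$\varphi_k=\mathsf R\mathsf R\Big(\neg p\to\bigvee_{i=1}^k\mathsf R\big((p\wedge\mathsf Rq_i)\vee(\neg p\wedge\mathsf R\neg q_i)\big)\Big),$$

$$\psi_l=\mathsf R\bigwedge_{j=1}^l\overline{\mathsf R}\big(\neg p\wedge\overline{\mathsf R}p\wedge\mathsf R(p\to\mathsf R\rho_j)\big).$$

Their only common variable is $p$.

**Lemma 9.** *If $k<l$, then $\varphi_k\to\neg\psi_l$ is valid.*

*Proof.* Suppose that $\varphi_k$ and $\psi_l$ hold at $(w,a)$. Let $b=e_w$ and $C=[w]_b$. By (5), the formulae under the outermost $\mathsf R$ hold at $(w,b)$. For $u\in C$, put $P_u=\{v\in C\mid v,e_u\Vdash p\}$.

By $\psi_l$ and (5), there are $u_1,\dots,u_l\in C$ such that $u_j,b\nVdash p$, the set $P_{u_j}$ is nonempty, and $v,e_v\Vdash\rho_j$ for every $v\in P_{u_j}$. These $l$ nonempty sets are pairwise disjoint and therefore distinct. By $\varphi_k$ and (5), each of them is one of the $k$ sets $\{v\in C\mid v,e_v\Vdash q_i\}$. This contradicts $k<l$. ∎

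For $k\ge2$, let $E_k$ be the following model. Its worlds and its agents are $0,1,\dots,k$. In world $i$, every name refers to agent $i$. Agent $0$ cannot distinguish any worlds, and all other agents distinguish all worlds. Finally, $\pi(p)=\{(i,i)\mid0\le i\le k\}$. The same definition for $k=1$ gives the model used in [15] to show that $\mathsf R$ is undefinable.

**Lemma 10.** *For suitable values of the variables other than $p$, both $\varphi_k$ and $\psi_k$ hold at point $(0,1)$ of $E_k$.*

*Proof.* Let $\pi(q_i)=\pi(r_i)=\{(i,i)\}$. For $i\ge1$, the only $\mathsf R$-successor of $(v,i)$ is $(v,v)$. The $\mathsf R$-successors of $(u,0)$ are all points $(v,u)$. Thus, two steps from $(0,1)$ lead through $(0,0)$ to the points $(u,0)$. Among these, $\neg p$ holds exactly when $u\ge1$. For such $u$, each of $p$, $\mathsf Rq_u$, and $\mathsf R\rho_u$ holds at $(v,u)$ exactly when $v=u$, and $\mathsf R\neg q_u$ holds there exactly when $v\ne u$. So $(u,0)$ satisfies the disjunct $i=u$ in $\varphi_k$ and witnesses the conjunct $j=u$ in $\psi_k$. ∎

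**Lemma 11.** *Suppose that $L$ has only finitely many modalities other than those of $\Phi$. Then there are $2\le k<l$ such that the points $(0,1)$ of $E_k$ and $E_l$ satisfy the same formulae of $L$ over $\{p\}$.*

*Proof.* Each permutation of $\{1,\dots,k\}$, applied to worlds and agents simultaneously, is an automorphism of the frame of $E_k$. These automorphisms have five orbits on points:

$$\{(0,0)\},\qquad\{(0,i)\}_i,\qquad\{(i,0)\}_i,\qquad\{(i,i)\}_i,\qquad\{(i,j)\}_{i\ne j},$$

where $1\le i,j\le k$. By isomorphism invariance, every modality maps unions of orbits to unions of orbits. It therefore induces an operation on the subsets of a five-element set.

All names have the same bearer in each world of $E_k$, so the modalities of $\Phi$ do not depend on their subscripts there. Hence there are only finitely many possibilities for the family of operations induced by the modalities of $L$. Choose $k<l$ for which the families coincide. The truth set of $p$ is the union of the first and fourth orbits in both models. By induction, each formula over $\{p\}$ is true on the same orbits in both. ∎

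**Theorem 4 (undefinability).** *If a language expresses $\mathsf R_n$ for some name $n$ and has only finitely many modalities other than those of $\Phi$, then it does not have the Beth property.*

*Proof.* Take $k<l$ from Lemma 11. The implication $\varphi_k\to\neg\psi_l$ is valid by Lemma 9. An interpolant would be over $\{p\}$. By Lemma 10, it would be true at $(0,1)$ in $E_k$ and false at $(0,1)$ in $E_l$, contrary to Lemma 11. Now apply Lemma 1. ∎

### 6.4 Undefinability through agent variables

The variables of $\Phi^*$ range over worlds, whereas those of [19] range over agents. We show that the latter are insufficient even when quantifiers are allowed.

The terms of *first-order term-modal logic* are names and agent variables $\xi$. Its formulae are built from atoms $p(t)$ and $t=t'$ by Boolean connectives, quantifiers $\forall\xi$ over $\mathcal A$, assignments $[\xi:=t]$, and modalities $\mathsf K_t$. They are evaluated at a world under an assignment of agents to variables. Names take their values in the current world. Operator $[\xi:=t]$ gives $\xi$ the current value of $t$, and $\mathsf K_t$ quantifies over the worlds that this value cannot distinguish from the current one.

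A formula of this logic with one free variable defines a set of points. Every formula of $\Phi$ can be expressed in this way. Consider, however,

$$\eta=\langle x.\exists y\forall z\,\neg(p[x,n_z]\wedge p[y,n_z])\rangle .$$

It says that the agent considers possible a world in which none of the actual logicians among the candidates for name $n$ is a logician.

**Lemma 12.** *Formula $\eta$ is not expressible in first-order term-modal logic.*

*Proof.* Let $X$ be the set of even numbers. Let $\mathcal S_1$ consist of the subsets of $\mathbb N$ that differ from $X$ in finitely many elements. Let $\mathcal S_2$ consist of these sets and their complements. For $i=1,2$, take the model with agents $\mathbb N$ and worlds $\mathcal S_i\times\mathbb N$ in which no agent distinguishes any worlds. In world $(S,c)$, every name refers to $c$, and $p$ holds of the members of $S$. At point $((X,0),0)$, formula $\eta$ says that some member of $\mathcal S_i$ is disjoint from $X$. It is false in the first model and true in the second.

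Let $g,g'$ be assignments to the same finite set of variables. Call $((S,c),g)$ in one model and $((S',c'),g')$ in the other *alike* if $c\mapsto c'$ and $g(\xi)\mapsto g'(\xi)$ together define a partial isomorphism from $(\mathbb N,S)$ to $(\mathbb N,S')$. We show by induction that alike pairs agree on all formulae whose free variables they assign.

Atoms, Boolean connectives, and assignments are immediate. The quantifier case holds because $S$ and $S'$ are infinite and have infinite complements. For $\mathsf K_t$, let $(U,d)$ be any world on the side of $g$. Put $d'=g'(\xi)$ if $d=g(\xi)$ for some $\xi$, and otherwise choose $d'$ outside the range of $g'$. Changing $X$ in finitely many places gives a set $U'$ such that $((U,d),g)$ and $((U',d'),g')$ are alike. World $(U',d')$ exists in both models, so the argument works in both directions.

The two copies of $((X,0),\xi\mapsto0)$ are alike, but they disagree on $\eta$. ∎

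Theorem 1 and Lemma 12 together give the following.

**Theorem 5 (undefinability).** *Every extension of $\Phi$ with the Beth property contains a formula that is not expressible in first-order term-modal logic with equality and assignments.*

### 6.5 Undecidability

We first check, by a routine quasimodel argument, that undecidability is not already present in $\Phi$.

**Lemma 13.** *Satisfiability in $\Phi$ is decidable.*

*Proof.* Fix $\varphi\in\Phi$ without $\mathsf D$. In this proof, $m$ ranges over the names in $\varphi$, and conditions on modal formulae apply to subformulae of $\varphi$. A *type* is a set of subformulae of $\varphi$ that respects the Boolean connectives.

- A *cell* is a pair $(\tau,t)$, where $\tau=(\tau_m)_m$ is a tuple of types and $t$ is a type, such that $@_m\chi\in t$ iff $\chi\in\tau_m$.
- An *entry* is a triple $(\tau,t,(S_m)_m)$, where $(\tau,t)$ is a cell and each $S_m$ is a set of cells containing $(\tau,\tau_m)$. We require that $\mathsf R_m\chi\in t$ iff $\chi\in t'$ for all $(\tau',t')\in S_m$.
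- A *block* is a nonempty set $B$ of entries. Let $B^\circ$ be the set of their cells $(\tau,t)$. For each entry, we require that $\mathsf K\chi\in t$ iff $\chi\in t'$ for all $(\tau',t')\in B^\circ$, and that each $S_m$ have the same set of first components as $B^\circ$.

A family of blocks is *closed* if, for each entry $(\tau,t,(S_m)_m)$ of each of its blocks and each $m$:

(a) every cell in $S_m$ belongs to $B^\circ$ for some block $B$ of the family;

(b) some block $B$ of the family has an entry with cell $(\tau,\tau_m)$ whose $m$-th set is $B^\circ$.

We claim that $\varphi$ is satisfiable iff some closed family has an entry with $\varphi\in t$. This suffices, since there are finitely many families to check.

Given a model, let $t(w,a)$ be the type of point $(w,a)$ and let $\tau(w)=(t(w,e_w(m)))_m$. Each class $C$ of each $\sim_a$ yields a block. The entry of $u\in C$ has cell $(\tau(u),t(u,a))$ and sets $S_m=\{(\tau(v),t(v,e_u(m)))\mid v\in C\}$. These blocks satisfy (a) because every point lies in a class. They satisfy (b) by taking the class of $u$ for agent $e_u(m)$.

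Conversely, given a closed family, we build a model in stages and label some points by types. Each world $u$ is created with a tuple $\tau(u)$ and with new, distinct bearers for all names. Point $(u,e_u(m))$ gets label $\tau(u)_m$. The cell of a labelled point consists of the tuple of its world and its label. Start with one world and one additional agent, whose cell is that of the entry containing $\varphi$.

To *process* a labelled point $(w,c)$, choose a block $B$ and an entry of $B$ with the cell of this point. If $c=e_w(m)$, choose them as in (b). Create a $\sim_c$-class consisting of $w$, which receives the chosen entry, and infinitely many new worlds for each entry of $B$. Each new world $u$ takes $\tau(u)$ and the label of $(u,c)$ from its entry. All points $(u,c)$ of the class now count as processed.

For each $u$ in the class and each $m$ with $e_u(m)\ne c$, label the points $(v,e_u(m))$, for the other worlds $v$ of the class. Do this so that their cells, together with that of $(u,e_u(m))$, form exactly the set $S_m$ in the entry of $u$. This is possible because the first components agree and each has infinitely many worlds. None of these points was labelled earlier, since $u$ or $v$ is new. If $e_u(m)=c$, then $u=w$, and (b) already gives the required set of cells.

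Conditions (a) and (b) let us process every labelled point in countably many rounds. Complete each relation by singleton classes and read the valuation from the labels. By induction on subformulae, each labelled point satisfies exactly the subformulae in its label. ∎

Now let $L$ be any language that has interpolation and expresses $\mathsf K$ and $\mathsf R$. With propositional variables $p,q,s,f,g,f',g'$, define

$$\lambda=\mathsf R(p\to\mathsf Rf)\;\wedge\;\mathsf K\big(\overline{\mathsf R}f\to\mathsf R(q\to\mathsf Rg)\big)\;\wedge\;\mathsf R(\overline{\mathsf R}g\to s),$$

$$\mu=\overline{\mathsf R}(p\wedge\mathsf Rf')\;\wedge\;\mathsf K\big(\overline{\mathsf R}f'\to\overline{\mathsf R}(q\wedge\mathsf Rg')\big)\;\wedge\;\mathsf R(\overline{\mathsf R}g'\to\neg s).$$

**Lemma 14.** *The implication $\lambda\to\neg\mu$ is valid.*

*Proof.* Suppose that $\lambda$ and $\mu$ hold at $(w,a)$. Their first conjuncts give $u\in[w]_a$ such that $u,e_w\Vdash\mathsf Rf\wedge\mathsf Rf'$. By (5), $u,a\Vdash\overline{\mathsf R}f\wedge\overline{\mathsf R}f'$. The second conjuncts then give $v\in[w]_a$ such that $v,e_u\Vdash\mathsf Rg\wedge\mathsf Rg'$. By (5), $v,e_w\Vdash\overline{\mathsf R}g\wedge\overline{\mathsf R}g'$. The third conjuncts make $s$ both true and false at $(v,e_w)$. ∎

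Fix an interpolant $\theta(p,q,s)\in L$ for this implication. Given a point $(w,a)$, define a relation on agents for each variable $p$:

$$c\xrightarrow{p}d\quad\text{iff}\quad e_v=d\ \text{ and }\ v,c\Vdash p\ \text{ for some }v\in[w]_a .$$

These relations depend only on the class $[w]_a$.

**Lemma 15.** *If $w,a\Vdash\theta(p,q,s)$, then for all agents $d,d'$,*

$$e_w\xrightarrow{p}d\xrightarrow{q}d'\quad\text{implies}\quad e_w\xrightarrow{s}d'.\tag{6}$$

*The converse holds if the function $v\mapsto e_v$ is injective.*

*Proof.* If a variable $f$ has value $W\times F$, then each of $\mathsf Rf$ and $\overline{\mathsf R}f$ holds at $(v,c)$ exactly when $e_v\in F$.

Suppose that (6) fails for $d,d'$. Then $\mu$ holds at $(w,a)$ when $f'$ and $g'$ have values $W\times\{d\}$ and $W\times\{d'\}$. Hence $\theta$, which contains neither variable, is false there.

Conversely, suppose that (6) holds and $v\mapsto e_v$ is injective. Let $F=\{d\mid e_w\xrightarrow{p}d\}$, and let $F'$ be the set of all $d'$ such that $d\xrightarrow{q}d'$ for some $d\in F$. Give $f$ and $g$ the values $W\times F$ and $W\times F'$. The first two conjuncts of $\lambda$ hold by construction. If $v\in[w]_a$ and $e_v\in F'$, then $e_w\xrightarrow{s}e_v$ by (6). By injectivity, the witness is $v$ itself, so $v,e_w\Vdash s$. Thus, $\lambda$ holds at $(w,a)$, and so does $\theta$. ∎

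By substitution, Lemma 15 applies to any three variables in place of $p,q,s$, distinct or not.

It is undecidable whether two context-free grammars generate a common nonempty word [3]. Let $G_1,G_2$ be grammars over an alphabet $\Sigma$, with disjoint sets of nonterminals and start symbols $S_1,S_2$. We may assume that all rules have the form $X\Rightarrow b$ with $b\in\Sigma$, or $X\Rightarrow YZ$ with nonterminals $Y,Z$. Treat letters and nonterminals as propositional variables, and let $t$ be one more variable. Let $\zeta$ be the conjunction of

1. $\mathsf K\overline{\mathsf R}b$ for each $b\in\Sigma$,
2. $\mathsf K\mathsf R(b\to X)$ for each rule $X\Rightarrow b$,
3. $\mathsf K\theta(Y,Z,X)$ for each rule $X\Rightarrow YZ$,
4. $\mathsf R(S_1\to\mathsf Rt)$, $\ \mathsf R(S_2\to\mathsf R\neg t)$, and $\mathsf K(\mathsf Rt\vee\mathsf R\neg t)$.

**Lemma 16.** *Formula $\zeta$ is satisfiable if and only if $G_1$ and $G_2$ generate no common word.*

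*Proof.* $(\Rightarrow)$ Suppose that $w,a\Vdash\zeta$ and both grammars generate $b_1\dots b_k$. By item 1, there are worlds $w=w_0,w_1,\dots,w_k$ in $[w]_a$ such that $w_i,e_{w_{i-1}}\Vdash b_i$. Put $d_i=e_{w_i}$. If $X$ derives $b_{i+1}\dots b_j$, then $d_i\xrightarrow{X}d_j$. This follows by induction on the derivation, using item 2 in the base case, and item 3 with Lemma 15 at $(w_i,a)$ in the induction step.

In particular, $d_0\xrightarrow{S_1}d_k$ and $d_0\xrightarrow{S_2}d_k$. Let $v,v'\in[w]_a$ be the witnesses, so $e_v=e_{v'}=d_k$. By item 4 and (5), $v,d_k\Vdash t$ and $v',d_k\Vdash\neg t$. Then $\mathsf Rt\vee\mathsf R\neg t$ fails at $(v,a)$, contrary to item 4.

$(\Leftarrow)$ Let $W=\mathcal A=\Sigma^*$, let no agent distinguish any worlds, and let every name refer to $v$ in world $v$. Make a letter or nonterminal $X$ true at $(v,c)$ if $v=cu$ for a word $u$ derivable from $X$. Here a letter derives only itself. Make $t$ true at $(v,c)$ if $G_1$ generates $c$.

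Consider the point $(\varepsilon,\varepsilon)$, where $\varepsilon$ is the empty word. Items 1 and 2 are immediate. Item 3 follows from the converse part of Lemma 15. At any point $(v,c)$, formula $\mathsf Rt$ holds if $G_1$ generates $v$, and $\mathsf R\neg t$ holds otherwise. Also, $S_i$ holds at $(v,\varepsilon)$ exactly when $G_i$ generates $v$. Since there is no common word, item 4 holds. ∎

Formula $\zeta$ is computed from the grammars by substitution into three fixed formulae of $L$, namely those for $\mathsf K$, $\mathsf R$, and $\theta$. So the reduction needs no algorithm for finding interpolants. Lemmas 1 and 16 now yield the following.

**Theorem 6 (undecidability).** *If a language expresses $\mathsf K$ and $\mathsf R_n$ for some name $n$ and has the Beth property, then its set of valid formulae is undecidable.*

In particular, $\Phi^*$ is undecidable. Its valid formulae are recursively enumerable, by the first-order translation.

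## 7 Agent-Specific Names

Naumov and Ovchinnikova also consider names such as "my mother", whose bearer $e^a_w(n)$ depends on the agent as well as on the world. In this setting, $e^a$ replaces $e$ in the clauses of Definition 2 for point $(w,a)$. Formula $\mathsf D_n\varphi$ is still equivalent to $\mathsf K@_n\varphi$.

The marks of Section 6.1 and statement (5) relied on all agents using a name for the same bearer. Without this assumption, Theorem 4 fails.

**Theorem 7.** *Over models with agent-specific names, language $\Phi$ has the Beth property.*

*Proof.* The proofs of Lemmas 1, 5, and 6 apply unchanged to $L=\Phi$ over these models. Suppose that $\varphi\to\psi$ has no interpolant, and take $M_1,M_2,s_1,s_2$ from Lemma 5. Let $G$ be the countable set of all pairs $(t_1,t_2)$ such that $t_i$ is a point of $M_i$ and $t_1\equiv t_2$.

For $g\in G$ and $\Box\in\{\mathsf K,@_n,\mathsf R_n\}$, let $\Box[g]$ be the set of pairs in $G$ whose coordinates are $\Box$-successors of the coordinates of $g$. By Lemma 6, $\Box[g]$ projects onto both sets of successors. The sets $\mathsf K[g]$ partition $G$, and $@_n[g]$ is a singleton contained in $\mathsf R_n[g]$.

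We define a model with worlds $\mathbb N$. Its agents are the functions $c:\mathbb N\to G$ that take every value infinitely often. Point $(w,c)$ is labelled by $c(w)$. For each agent $c$, colour $\mathbb N$ with two colours so that each set $c^{-1}(g)$ has infinitely many elements of each colour. Let $u\sim_cv$ if $u,v$ have the same colour and $\mathsf K[c(u)]=\mathsf K[c(v)]$. Then each class $C=[w]_c$ is infinite, has infinite complement, and satisfies $c(C)=\mathsf K[c(w)]$.

Let $e^c_w(n)$ be an agent $d$ such that

$$\{d(w)\}=@_n[c(w)]\qquad\text{and}\qquad d(C)=\mathsf R_n[c(w)].$$

Such an agent exists: map $C\setminus\{w\}$ onto $\mathsf R_n[c(w)]$, and use $\mathbb N\setminus C$ to take every value in $G$ infinitely often.

For each of the modalities $\Box$, the labels of the $\Box$-successors of $(w,c)$ now form exactly the set $\Box[c(w)]$. Take the values of the variables of $\varphi$ from the first coordinate of the label, and those of all other variables from the second. By induction, each point agrees with the first coordinate of its label on subformulae of $\varphi$, and with the second on subformulae of $\psi$. A point labelled $(s_1,s_2)$ refutes $\varphi\to\psi$. Hence $\Phi$ has interpolation, and Lemma 1 applies. ∎

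## 8 Conclusion

Neither of de re and de dicto knowledge defines the other explicitly [15], but their implicit definitions behave very differently. With self-knowledge and names shared by all agents, the de dicto language already expresses everything that it defines implicitly. Once de re knowledge is present, the least language with this property has full equality-free quantification over the agent's possible worlds. No language with the property is then decidable, obtained by finitely many additions, or expressible with agent variables alone.

Theorem 4 does not need modality $\mathsf K$, whereas our proofs of Theorems 1 and 6 do. We leave open whether the language with only $\mathsf R$, $\mathsf D$, and $@$ has a least, or a decidable, extension with the Beth property. We have also not considered the global Beth property, in which an implicit definition is assumed to hold at all points of a model.
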